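\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{asp}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\def\cE{\mathcal{E}}\def\cF{\mathcal{F}}\def\cG{\mathcal{G}}\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}\def\cQ{\mathcal{Q}}\def\cR{\mathcal{R}}\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}\def\1{\mathbf{1}}
\DeclareMathOperator*{\Top}{top}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{Optimal Rates for Texture Segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate for splitting an $n\times n$ image into two stationary Gaussian textures with unknown covariances. Suppose that the regions have area of order $n^2$ and a boundary of length of order $n$, and that the two autocovariances are at Euclidean distance $\delta$ over the lags of size at most $m\le\sqrt n$. Under a mild decay condition, the optimal fraction of misclustered pixels is of order
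\[
\min\Big\{1,\ \frac mn+\frac1{n\delta}+\frac{m}{n^2\delta^2}\Big\},
\]
with no logarithmic factor, and it is attained in nearly linear time. For Gaussian Markov random fields of bounded order whose autocovariances differ by $\Delta$ in supremum norm, the optimal rate is $1/(n\Delta)$. The previous guarantee was $(\log n)^\beta/(n\Delta^2)$ with $\beta>1$. With neither a Markov property nor a decay condition, our method is consistent when $n\Delta\gg\sqrt{\log n}$, and the order of this threshold is sharp.
\end{abstract}

\section{Introduction}\label{sec:intro}

To segment an image by texture is to group its pixels according to the way they depend on their neighbors. Two regions may have the same brightness and the same histogram, so the information has to be collected from patches. The usual procedure computes a feature vector on each patch and clusters the vectors. Random fields, and Markov random fields in particular, have long served as the model \citep{cross}.

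The analysis of this procedure closest to ours is that of \citet{zheng}. An $n\times n$ image is divided by a curve into two stationary Gaussian Markov random fields, whose autocovariances over the lags of size at most $\sqrt n$ differ by $\Delta$ in supremum norm. Theorem~2.3 there states that, for any $\beta>1$, k-means on sample autocovariances misclusters with high probability at most a fraction
\begin{equation}\label{eq:zheng}
\frac{(\log n)^\beta}{n\Delta^2}
\end{equation}
of the pixels. This is informative only if $\Delta\gg n^{-1/2}$. The theorem also assumes that the squared biases of the patches meeting the curve add up to at most $n(\log n)^\beta/24$. For two white noises filling the two halves of the image, that sum is of order $n^{3/2}\Delta^2$. In this example the assumption excludes every fixed pair of textures, and \eqref{eq:zheng} is never of smaller order than $n^{-1/2}$. We know of no later improvement and of no lower bound for this problem.

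We find the optimal rate. If the autocovariances are at Euclidean distance $\delta$ over the lags of size at most $m\le\sqrt n$, it is
\begin{equation}\label{eq:rate}
\min\Big\{1,\ \frac mn+\frac1{n\delta}+\frac{m}{n^2\delta^2}\Big\}.
\end{equation}
The first term comes from parts of a region that are too thin to display its texture. The second is the cost of locating the boundary between known textures, and the third is the cost of not knowing them. The upper bound follows from an oracle inequality for an algorithm that selects its lags and its resolution from the data (Theorem~\ref{thm:upper}). The lower bound holds already for independent Markov textures (Theorem~\ref{thm:lower}).

For Markov textures of bounded order, with spectral densities bounded away from zero and infinity, we replace \eqref{eq:zheng} by $1/(n\Delta)$. For general textures we obtain consistency when $n\Delta\gg\sqrt{\log n}$, and we show that it is impossible when $n\Delta\le c\sqrt{\log n}$. Our hypotheses and those of \citet{zheng} are not nested. We do not need the Markov property or the condition on the biases. We ask instead that each region fill a fixed fraction of the image and that the boundary have length $O(n)$, which is the case when a fixed rectifiable curve is observed at increasing resolution.

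Several neighboring problems are well understood. For boundary estimation with independent pixels, see \citet{korostelev}, \citet{mammen} and recently \citet{kim}. Rectangular anomalies in dependent noise are located by \citet{bonnerjee}. \citet{soloveychik} study region detection in Gaussian graphical models, and \citet{arias} obtain minimax rates for testing whether a Markov texture is present in white noise. In Gaussian mixtures, \citet{ndaoud} identified the effective signal strength that governs clustering when the direction of separation is unknown, and \citet{kaddouri} extended this to labels forming a slowly mixing Markov chain. The last two terms of \eqref{eq:rate} are of order $1/(n\delta_{\rm eff})$ with $\delta_{\rm eff}^2=\delta^4/(\delta^2+m^2/n^2)$, which is the analogue of their quantity. Those two papers treat a shift of the mean in independent noise. Here the features are dependent quadratic forms. Moreover, the bias of a patch that straddles the boundary can be far larger than the difference between the textures, so such patches must be treated as outliers.

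Our method uses three known devices. Penalized dyadic trees and the box-counting description of a boundary come from \citet{donoho} and \citet{scott}; see also \citet{padilla}. Estimating a squared distance by inner products between different parts of the sample is standard in high-dimensional testing \citep{chen}. The last step of the algorithm is the majority rule of \citet{nemirovski}, in the form given by \citet{hsu}.

Section~\ref{sec:upper} contains the model, the algorithm and the upper bounds. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:discussion} says what remains open. Some facts about Gaussian and log-concave measures are collected in the appendix.

\section{Stationary Textures}\label{sec:upper}

We describe the model in Section~\ref{sec:model} and the algorithm in Section~\ref{sec:method}. The oracle inequality is proved in Section~\ref{sec:theory} and applied in Section~\ref{sec:examples}.

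\subsection{Model}\label{sec:model}

Let $n\ge16$ be a power of two. The grid $\cT=\{1,\dots,n\}^2$ is partitioned into regions $\cG_0$ and $\cG_1$, and $z_t=\1\{t\in\cG_1\}$ is the label of pixel $t$. We observe one centered Gaussian vector $X=(X_t)_{t\in\cT}$, whose covariance matrix satisfies
\[
\Sigma_{st}=C^k(s-t)\qquad\text{for } s,t\in\cG_k,\quad k=0,1.
\]
Here $C^0$ and $C^1$ are unknown autocovariance functions on $\mathbb Z^2$. The two regions need not be independent. The error rate of a labeling $\hat z\in\{0,1\}^\cT$ is
\[
\ell(\hat z,z)=n^{-2}\min\big(\#\{t:\hat z_t\ne z_t\},\ \#\{t:\hat z_t=z_t\}\big).
\]
This is the loss used by \citet{zheng}. It satisfies the triangle inequality.

For $h\in\mathbb Z^2$ let $|h|=\max(|h_1|,|h_2|)$, and let $\cM_m=\{h:|h|\le m\}$. A \emph{lag set} is a nonempty set $S\subset\cM_{\lfloor\sqrt n\rfloor}$, and $m_S$ is the least integer $m\ge1$ with $S\subset\cM_m$. Put $D=C^1-C^0$ and
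\[
\delta_S^2=\sum_{h\in S}D(h)^2,\qquad \delta_m=\delta_{\cM_m},\qquad
\Delta_m=\max_{h\in\cM_m}|D(h)|,\qquad \Delta=\Delta_{\lfloor\sqrt n\rfloor}.
\]

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The notation $\|\cdot\|_q$ is the $L^q$ norm of a random variable, or of a function on $[0,2\pi]^2$ under the uniform probability measure. The Fourier transform of $x$ is $\tilde x(\omega)=\sum_tx(t)e^{-i\omega\cdot t}$. A texture is \emph{Markov of order $m$} if the reciprocal of its spectral density is a trigonometric polynomial with frequencies in $\cM_m$.

\subsection{Methods}\label{sec:method}

The algorithm takes a number $\alpha\in(0,1/2]$, a power of two $K$, a constant $A\ge1$, and a family $\cS$ of lag sets with weights $\kappa_S\ge0$ such that $\sum_{S\in\cS}e^{-\kappa_S}\le1$. For example, $\cS$ may consist of all singletons and all windows $\cM_m$, with
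\begin{equation}\label{eq:weights}
\kappa_S=3+3\log m_S,
\end{equation}
since $9+\sum_{j\ge2}8j^{-2}+\sum_{j\ge1}j^{-3}<e^3$.

For each power of two $j\le n$, the grid is tiled by $j^2$ \emph{dyadic squares} of side $n/j$. Let $r_S$ be the power of two in $[2m_S,4m_S)$. A \emph{candidate} is a pair $(S,N)$, where $S\in\cS$ and $N$ is a power of two with $K\le N\le n/r_S$. A candidate determines three nested scales. The dyadic squares of side $r_S$ are its \emph{patches}, those of side $n/N$ are its \emph{blocks}, and those of side $n/K$ are the \emph{cells}. Its noise level and penalty are
\[
\nu(S,N)=\frac{N^2+N\sqrt{|S|}}{n^2},\qquad \pen(S,N)=\frac1N+\frac{\kappa_S}{N^2}.
\]

For a set of pixels $G$, let $n_G(h)=\#\{t:t,t+h\in G\}$. The feature of a patch $u$ is its sample autocovariance
\[
\hat C_u(h)=\frac1{n_u(h)}\sum_{t:\,t,t+h\in u}X_tX_{t+h},\qquad h\in S.
\]
If $B$ is a block or a cell, $\hat C_B\in\mathbb R^S$ is the average of $\hat C_u$ over the patches in $B$.

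Given $K^4$ numbers indexed by the ordered pairs of cells, let $\Top$ denote the $\lceil\alpha K^4/2\rceil$-th largest. For a block or cell $B$ and a cell $Q$, define
\[
d_S(B,Q)=\Top_{Q',Q''}\big|\langle\hat C_B-\hat C_Q,\ \hat C_{Q'}-\hat C_{Q''}\rangle\big|,
\qquad
\hat\delta_S^2=\Top_{Q',Q''}\,d_S(Q',Q'').
\]
Differences between cells estimate the direction of $D$, and the order statistic discards the cells that meet the boundary.

A \emph{tree} $g$ is obtained from $\cT$ by repeatedly splitting dyadic squares into four, never splitting a block, and labeling each leaf $0$ or $1$. It labels every block and every pixel. We write $|g|$ for its number of leaves. The procedure is given in Algorithm~\ref{alg}.

\begin{algorithm}[H]
\caption{Texture Segmentation with Dyadic Trees}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Observations $\{X_t\}_{t\in\cT}$; parameters $\alpha,K,A,\cS,(\kappa_S)$.
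\ENSURE Labeling $\hat z$.
\STATE Accept the candidates with $\hat\delta_S^2\ge2A\nu(S,N)$. If there is none, return $\hat z\equiv0$. Otherwise select an accepted candidate $(S,N)$ of least penalty.
\STATE For each cell $Q$ and block $B$, set $y^Q(B)=\1\{d_S(B,Q)>\hat\delta_S^2/2\}$.
\STATE For each cell $Q$, find a tree $\hat g^Q$ minimizing $\#\{B:g(B)\ne y^Q(B)\}+|g|$.
\STATE For each cell $Q$, find the least radius $x$ such that $\ell(\hat g^Q,\hat g^{Q'})\le x$ for more than half of the cells $Q'$.
\RETURN $\hat z=\hat g^Q$ for a cell $Q$ of least radius.
\end{algorithmic}
\end{algorithm}

For fixed $K$ and the family of all singletons and windows, the running time is $O(n^2\log^2n)$. Indeed, for each of the $O(\log n)$ patch sizes, the fast Fourier transform gives all features in time $O(n^2\log n)$. Each $\hat\delta_S$ then costs $O(|S|)$, Step 2 costs $O(N^2|S|)=O(n^2)$, and Step 3 is a single pass from the blocks up to the root.

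\subsection{Theory}\label{sec:theory}

Call a dyadic square \emph{pure} if it lies in one region, and \emph{mixed} otherwise. The label of a pure square $B$ is denoted $z_B$. We make three assumptions, with constants $\sigma,R>0$ and $L\ge1$.

\begin{asp}\label{asp:op}
$\|\Sigma\|\le\sigma^2$.
\end{asp}

\begin{asp}\label{asp:curve}
Each region has at least $\alpha n^2$ pixels. For each power of two $j\le n$, at most $Lj$ dyadic squares of side $n/j$ are mixed.
\end{asp}

\begin{asp}\label{asp:decay}
$\sum_{s\in\cT}|s-t|\,\Sigma_{st}^2\le Rn/\sqrt{|S|}$ for all $t\in\cT$ and $S\in\cS$.
\end{asp}

Assumption~\ref{asp:op} holds if both spectral densities are at most $\sigma^2/2$, whatever the dependence between the regions. A bound of this kind is implicit in Lemma~2.1 of \citet{zheng}. The second part of Assumption~\ref{asp:curve} holds with $L=4(\lambda+1)$ if the regions are separated by a curve of length $\lambda n$. To see this, cut the curve into $\lceil\lambda j\rceil$ arcs of length at most $n/j$, and note that each arc meets the convex hulls of at most four squares. Assumption~\ref{asp:decay} holds for every family if the textures are independent and $\sum_h|h|C^k(h)^2\le R\sqrt n/3$. For a family of singletons it follows from Assumption~\ref{asp:op} with $R=\sigma^4$, since $\sum_s\Sigma_{st}^2\le\sigma^4$.

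From now on, $K$ is the least power of two such that
\begin{equation}\label{eq:K}
LK+18\le\alpha K^2/8.
\end{equation}
In this section $\lesssim$ hides constants that depend only on $(\sigma,\alpha,L,R)$. In the lemmas, these constants do not depend on $A$.

For the three lemmas below, we work under the three assumptions and fix a candidate $(S,N)$. We write $p=|S|$, $r=r_S$, $\delta=\delta_S$ and $\nu=\nu(S,N)$, and we restrict $D$ to $S$. Let $\xi_B=\hat C_B-\E\hat C_B$ for a patch, block or cell $B$. A cell is \emph{far} from $B$ if it is neither the cell containing $B$ nor one of the at most eight cells around that one. A \emph{noise average} over a set $U$ of patches is a vector
\[
\xi=\frac1{|U|}\sum_{u\in U}a_u\xi_u
\]
with deterministic coefficients $|a_u|\le1$. Its \emph{volume} is $v=r^2|U|$.

\begin{lem}\label{lem:moment}
Let $\xi,\xi'$ be noise averages over $U,U'$, with volumes $v,v'$. Let $q\ge2$ satisfy $q+\log r\le17K^2\min(|U|,|U'|)$. Then for every $w\in\mathbb R^S$,
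\begin{equation}\label{eq:moment}
\|\langle w,\xi\rangle\|_q\lesssim\|w\|\sqrt{\frac qv},\qquad
\|\langle\xi,\xi'\rangle-\E\langle\xi,\xi'\rangle\|_q\lesssim\sqrt{\frac{q(p+q)}{vv'}}.
\end{equation}
If $\xi'=\xi_Q$ for a cell $Q$ that is far from every patch $u\in U$ with $a_u\ne0$, then $|\E\langle\xi,\xi'\rangle|\lesssim\sqrt p/n^2$.
\end{lem}

\begin{proof}
We first bound the gradient of $\langle w,\xi\rangle$ as a function of $X$, for all $w$ at once. Extend $w$ by zero. Set $\phi(h)=(w(h)+w(-h))/(2n_u(h))$ for $|h|\le r/2$, and $\phi(h)=0$ otherwise. This does not depend on the patch $u$. Since $n_u(h)\ge r^2/4$, we have $\|\phi\|\le4\|w\|/r^2$.

Let $x_u$ equal $X$ on $u$ and zero elsewhere. Then $\langle w,\hat C_u\rangle=\langle x_u,\phi*x_u\rangle$, and its gradient is the restriction of $2\phi*x_u$ to $u$. The convolution is supported in a square of side $2r$. Let $\omega$ range over the $4r^2$ points of $(\pi/r)\{0,\dots,2r-1\}^2$, and put
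\[
Z_\omega=\frac1{2r}\Big(\sum_{u\in U}|\tilde x_u(\omega)|^2\Big)^{1/2}.
\]
By Parseval's identity,
\[
\sum_{u\in U}\|\phi*x_u\|^2=\sum_\omega|\tilde\phi(\omega)|^2Z_\omega^2\le4r^2\|\phi\|^2\max_\omega Z_\omega^2.
\]
The patches are disjoint, so
\begin{equation}\label{eq:grad}
\|\nabla\langle w,\xi\rangle\|\le V\|w\|\quad\text{for all }w,\qquad\text{where }V=\frac{16}{r|U|}\max_\omega Z_\omega.
\end{equation}
Each $Z_\omega$ is a $1$-Lipschitz function of $X$, and $\E Z_\omega^2\le\sigma^2|U|$. Lemma~\ref{lem:pisier} with exponent $q'=2q+\log(4r^2)$ gives
\[
\|\max_\omega Z_\omega\|_{2q}\le(4r^2)^{1/q'}\max_\omega\|Z_\omega\|_{q'}\lesssim\sqrt{|U|}+\sqrt{q'}\lesssim\sqrt{|U|}.
\]
Hence $\|V\|_{2q}\lesssim v^{-1/2}$, and the first bound in \eqref{eq:moment} follows from Lemma~\ref{lem:pisier}.

Applying that bound to each coordinate with $q=2$ gives $\E\|\xi\|^2\lesssim p/v$. By \eqref{eq:grad}, the local Lipschitz constant of $\|\xi\|$ is at most $V$. So Lemma~\ref{lem:pisier} yields $\big\|\,\|\xi\|\,\big\|_{2q}\lesssim\sqrt{(p+q)/v}$. The same estimates hold for $\xi'$ and the corresponding $V'$. Again by \eqref{eq:grad},
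\[
\|\nabla\langle\xi,\xi'\rangle\|\le V\|\xi'\|+V'\|\xi\|.
\]
The second bound in \eqref{eq:moment} now follows from Lemma~\ref{lem:pisier} and the Cauchy--Schwarz inequality.

For the last claim, let $G$ be the union of the patches with $a_u\ne0$. The products $X_tX_{t+h}$ enter $\xi(h)$ and $\xi'(h)$ with coefficients of size at most $4/v$ and $4/v'$. Also,
\[
\operatorname{Cov}(X_tX_{t+h},X_sX_{s+h})=\Sigma_{ts}\Sigma_{t+h,s+h}+\Sigma_{t,s+h}\Sigma_{t+h,s}.
\]
Sum over $t,t+h\in G$ and $s,s+h\in Q$, and apply the Cauchy--Schwarz inequality. Since $|G|\le v$ and $G$ is at distance more than $n/K$ from $Q$, Assumption~\ref{asp:decay} gives
\[
|\E\,\xi(h)\xi'(h)|\le\frac{32}{vv'}\sum_{t\in G,\,s\in Q}\Sigma_{ts}^2\le\frac{32KR}{v'\sqrt p}.
\]
It remains to sum over $h\in S$ and to use $v'=n^2/K^2$.
\end{proof}

For a block or cell $B$, define
\[
e(B)=|\langle D,\xi_B\rangle|+\max_{Q\text{ far from }B}|\langle\xi_B,\xi_Q\rangle|,
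\]
and let $e_*$ be the maximum of $e(Q)$ over all cells. The next lemma controls $e$ on average over many blocks. Bounding averages, and not the maximum over blocks, is what avoids a logarithmic factor.

\begin{lem}\label{lem:prob}
Let $\Lambda=\max(\delta^2,A\nu)$. If $A$ is large enough in terms of $(\sigma,\alpha,L,R)$, then
\[
\P(e_*>\Lambda/100)\le\exp(-5N^2),
\]
and for every fixed set $\cE$ of $k\ge N$ blocks,
\[
\P\Big(\frac1k\sum_{B\in\cE}e(B)\ge\frac\Lambda{20}\Big)\le\exp(-5k).
\]
\end{lem}

\begin{proof}
A cell contains $n^2/(Kr)^2$ patches. The blocks of $\cE$ contain $kn^2/(Nr)^2\ge\max(k,n/r)$ patches. We have $k\le N^2\le n^2/r^2$ and $\log r\le r\le16n/r$. So Lemma~\ref{lem:moment} applies to two cells with $q=N^2$, and to $\cE$ and a cell with $q=k$.

In the first case, it gives
\[
\|e_*\|_{N^2}\lesssim\frac{\delta N}n+\frac{N\sqrt{p+N^2}}{n^2}\le\delta\sqrt\nu+\nu.
\]
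In the second case, we start from
\[
\frac1k\sum_{B\in\cE}e(B)\le\frac1k\sum_{B\in\cE}|\langle D,\xi_B\rangle|
+\sum_Q\ \frac1k\sum_{B\in\cE:\ Q\text{ far from }B}|\langle\xi_B,\xi_Q\rangle|.
\]
Each of these $K^2+1$ terms is a maximum, over at most $2^k$ choices of signs, of $\langle D,\xi\rangle$ or $\langle\xi,\xi_Q\rangle$. Here $\xi$ is a noise average of volume $kn^2/N^2$ with coefficients in $\{0,\pm1\}$. The $L^k$ norm of a maximum of $2^k$ variables is at most twice the largest of their $L^k$ norms. Therefore
\[
\Big\|\frac1k\sum_{B\in\cE}e(B)\Big\|_k\lesssim\frac{\delta N}n+\frac{N\sqrt{p+k}}{n^2}\le\delta\sqrt\nu+\nu.
\]
Since $\delta\sqrt\nu+\nu\le2\Lambda/\sqrt A$, both claims follow from Markov's inequality.
\end{proof}

\begin{lem}\label{lem:robust}
For every pure block or cell $B$ and every pure cell $Q$,
\[
\big|d_S(B,Q)-\delta^2|z_B-z_Q|\big|\le2e(B)+4e_*.
\]
Moreover, $|\hat\delta_S^2-\delta^2|\le6e_*$.
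\end{lem}

\begin{proof}
Let $\cQ$ be a set of pure cells that omits at most $\alpha K^2/8$ of all the cells, and let $y\ge0$. We claim that
\begin{equation}\label{eq:top}
\max_{Q',Q''\in\cQ}\big|x(Q',Q'')-y|z_{Q'}-z_{Q''}|\big|\le\eta
\quad\text{implies}\quad|\Top x-y|\le\eta.
\end{equation}
Only pairs outside $\cQ^2$ can have a value above $y+\eta$, and there are at most $\alpha K^4/4$ of them. On the other hand, $\cQ$ has at least $7\alpha K^2/8$ cells in each region and at least $7K^2/16$ in the larger one. So at least $49\alpha K^4/64$ ordered pairs in $\cQ^2$ have different labels, and their values are at least $y-\eta$. This proves \eqref{eq:top}.

Now let $\cQ$ consist of the pure cells that are far from both $B$ and $Q$. It is large enough by \eqref{eq:K}. For $Q',Q''\in\cQ$, put $a=z_B-z_Q$ and $a'=z_{Q'}-z_{Q''}$. The expected feature of a pure square is the autocovariance of its region, so
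\[
\langle\hat C_B-\hat C_Q,\hat C_{Q'}-\hat C_{Q''}\rangle-aa'\delta^2
=a\langle D,\xi_{Q'}-\xi_{Q''}\rangle+\langle\xi_B-\xi_Q,\ a'D+\xi_{Q'}-\xi_{Q''}\rangle.
\]
The right side is at most $2e_*+2e(B)+2e(Q)$ in absolute value. The first assertion follows from \eqref{eq:top} with $y=|a|\delta^2$. The second follows from the first by applying \eqref{eq:top} to the set of all pure cells, with $y=\delta^2$ and $\eta=6e_*$.
\end{proof}

We can now prove the oracle inequality. Define
\[
\rho_S=\frac{m_S}n+\frac1{n\delta_S}+\frac{\sqrt{|S|}}{n^2\delta_S^2},\qquad
\rho_*=\min_{S\in\cS}\big(\rho_S+\kappa_S\rho_S^2\big),
\]
where a set with $\delta_S=0$ contributes $+\infty$.

\begin{theorem}\label{thm:upper}
There are constants $A$ and $J$, depending only on $(\sigma,\alpha,L,R)$, such that under Assumptions~\ref{asp:op}--\ref{asp:decay} the output of Algorithm~\ref{alg} satisfies
\[
\P\big(\ell(\hat z,z)>J\rho_*\big)\le J\exp\Big(-\frac1{J\rho_*}\Big)
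\qquad\text{and}\qquad
\E\,\ell(\hat z,z)\le J\rho_*.
\]
\end{theorem}

\begin{proof}
Take $A$ from Lemma~\ref{lem:prob} and put $\varepsilon=144A^2\rho_*$. We may assume that $\varepsilon\le1/K$, since otherwise both claims are trivial for $J$ large. Let $S^*$ attain $\rho_*$, and let $N^*$ be the largest power of two not exceeding $1/(6A\rho_{S^*})$. Then $1/N^*\le12A\rho_{S^*}$, and
\[
K\le N^*\le\frac1{6A}\min\Big\{\frac n{m_{S^*}},\ n\delta_{S^*},\ \frac{n^2\delta_{S^*}^2}{\sqrt{|S^*|}}\Big\}.
\]
So $(S^*,N^*)$ is a candidate, and
\begin{equation}\label{eq:oracle}
\delta_{S^*}^2\ge3A\nu(S^*,N^*),\qquad\pen(S^*,N^*)\le\varepsilon.
\end{equation}
Call a candidate \emph{eligible} if its penalty is at most $\varepsilon$, that is, if $\varepsilon N^2\ge N+\kappa_S$.

\emph{The good event.} Fix an eligible candidate. For a pure cell $Q$, let $g^Q$ be the tree obtained by splitting every mixed square larger than a block. Give each pure leaf $B$ the label $|z_B-z_Q|$, and each mixed block the label $0$. This tree is deterministic. By Assumption~\ref{asp:curve} it has at most $L(N-1)$ internal nodes, so $|g^Q|\le3LN$. For any tree $g$, let $\cE^Q(g)$ be the set of blocks on which $g$ and $g^Q$ differ.

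Say that the candidate \emph{behaves} if $e_*\le\Lambda/100$ and if, for every pure cell $Q$, the average of $e$ over $\cE^Q(g)$ is less than $\Lambda/20$ for every tree $g$ with
\begin{equation}\label{eq:trees}
|\cE^Q(g)|\ge10L\varepsilon N^2\qquad\text{and}\qquad|g|\le2|\cE^Q(g)|.
\end{equation}
A tree with at most $2k$ leaves has fewer than $3k$ nodes. Listing the nodes in depth-first order as ``split'', ``0'' or ``1'' gives a prefix-free code, so there are at most $27^k$ such trees. By Lemma~\ref{lem:prob}, the candidate fails to behave with probability at most
\[
\exp(-5N^2)+K^2\sum_{k\ge\varepsilon N^2}27^k\exp(-5k)\le3K^2\exp(-\varepsilon N^2)\le3K^2\exp(-N-\kappa_S).
\]
Summing over $S$ and over $N\ge1/\varepsilon$ shows that all eligible candidates behave, except with probability at most $6K^2\exp(-1/\varepsilon)$. We work on this event.

\emph{The selected candidate.} By Lemma~\ref{lem:robust}, $|\hat\delta_S^2-\delta_S^2|\le0.06\Lambda$ for every eligible candidate. With \eqref{eq:oracle}, this shows that $(S^*,N^*)$ is accepted. Hence the selected candidate $(S,N)$ is eligible. It has $\Lambda=\delta_S^2$, because otherwise $\hat\delta_S^2\le1.06A\nu$ and it would have been rejected.

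The threshold in Step 2 therefore lies between $0.47\Lambda$ and $0.53\Lambda$. Let $Q$ be a pure cell and $B$ a pure block. If $y^Q(B)\ne g^Q(B)$, then Lemma~\ref{lem:robust} gives $2e(B)+4e_*\ge0.47\Lambda$. Thus
\begin{equation}\label{eq:vote}
y^Q(B)\ne g^Q(B)\quad\text{implies}\quad e(B)\ge\Lambda/5.
\end{equation}

\emph{The trees.} Fix a pure cell $Q$. Let $k=|\cE^Q(\hat g^Q)|$, and let $k'$ be the number of blocks in $\cE^Q(\hat g^Q)$ with $y^Q(B)\ne g^Q(B)$. Comparing $\hat g^Q$ with $g^Q$ in Step 3 gives
\[
k-2k'+|\hat g^Q|\le|g^Q|\le3LN.
\]
Suppose that $k\ge10L\varepsilon N^2$, so that in particular $k\ge10LN$. Then $|\hat g^Q|\le k+3LN\le2k$, and \eqref{eq:trees} holds for $\hat g^Q$. Also $k'\ge(k-3LN)/2$. At most $LN$ blocks are mixed, so at least $k/4$ of the $k'$ blocks are pure. By \eqref{eq:vote}, the average of $e$ over $\cE^Q(\hat g^Q)$ is at least $\Lambda/20$. This is impossible, because the candidate behaves. Hence $k<10L\varepsilon N^2$, and
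\[
\ell(\hat g^Q,z)\le\frac{k+LN}{N^2}\le11L\varepsilon.
\]

\emph{The output.} More than half of the cells are pure, so every pure cell has radius at most $22L\varepsilon$ in Step 4. The output is then within $22L\varepsilon$ of $\hat g^{Q'}$ for more than half of the cells $Q'$, and one of these is pure. Thus $\ell(\hat z,z)\le33L\varepsilon$. This proves the first claim. The second follows from $\ell\le1$ and $\exp(-1/\varepsilon)\le\varepsilon$.
\end{proof}

\subsection{Examples}\label{sec:examples}

\begin{cor}\label{cor:upper}
Let Assumptions~\ref{asp:op} and~\ref{asp:curve} hold, and let $1\le m\le\sqrt n$.
\begin{enumerate}
\item[(a)] If $\cS=\{\cM_m\}$ with weight zero and Assumption~\ref{asp:decay} holds, then
\[
\E\,\ell(\hat z,z)\lesssim\frac mn+\frac1{n\delta_m}+\frac m{n^2\delta_m^2}.
\]
\item[(b)] If $\cS$ consists of all singletons, with the weights \eqref{eq:weights}, then
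\[
\E\,\ell(\hat z,z)\lesssim\frac mn+\frac1{n\Delta_m}+\frac{\log(2m)}{n^2\Delta_m^2}.
\]
\item[(c)] If both textures are Markov of order $m$, with spectral densities between $1/\chi$ and $\chi$, then the estimator in (b) satisfies
\[
\E\,\ell(\hat z,z)\le\frac{J'}{n\Delta},
\]
where $J'$ depends only on $(\sigma,\alpha,L,m,\chi)$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (a) is immediate. For (b), recall that Assumption~\ref{asp:decay} holds with $R=\sigma^4$. We may assume that $n\Delta_m\ge1$. A lag $h$ attaining $\Delta_m$ has $\rho_{\{h\}}\le m/n+2/(n\Delta_m)$ and $\kappa_{\{h\}}\lesssim\log(2m)$. The claim follows because $m\log(2m)\lesssim n$.

For (c), let $f_0,f_1$ be the spectral densities, and put $f=f_1-f_0$ and $g=1/f_0-1/f_1=f/(f_0f_1)$. Pointwise, $fg\ge\chi^{-2}\max(f^2,g^2)$. The frequencies of $g$ lie in $\cM_m$, so Parseval's identity gives
\[
\delta_m\|g\|_2\ge\int fg\ge\chi^{-2}\|f\|_2\|g\|_2,
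\]
where the integral is under the uniform probability measure. Since $\Delta\le\|f\|_2\le\chi$, we get $(2m+1)\Delta_m\ge\delta_m\ge\chi^{-2}\Delta$ and $m/n\le m\chi/(n\Delta)$. Now apply (b), assuming as we may that $n\Delta\ge1$.
\end{proof}

The estimator in (b) does not depend on $m$. Its error is therefore $O(1/n)$ for every fixed pair of distinct textures. Taking $m=\lfloor\sqrt n\rfloor$ shows that it is consistent whenever $n\Delta/\sqrt{\log n}\to\infty$.

\section{Lower Bounds}\label{sec:lower}

We now show that each term of \eqref{eq:rate} is necessary. Throughout, $1\le m\le\sqrt n$ and $0<\delta\le1/8$. In Sections~\ref{sec:lmodel} and~\ref{sec:ltheory}, all implicit constants are absolute.

\subsection{Model}\label{sec:lmodel}

Let $\cP_m$ be the class of models with two properties. First, the textures are independent and Markov of order $m$, with spectral densities between $3/4$ and $4/3$. Second, Assumptions~\ref{asp:op}--\ref{asp:decay} hold with $\sigma^2=2$, $\alpha=1/3$, $L=R=1$ and $\cS=\{\cM_m\}$. Define the minimax risks
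\[
\cR_2=\inf_{\hat z}\sup_{\cP_m:\ \delta_m\ge\delta}\E\,\ell(\hat z,z),\qquad
\cR_\infty=\inf_{\hat z}\sup_{\cP_m:\ \Delta_m\ge\delta}\E\,\ell(\hat z,z).
\]
Since $\delta_m\ge\Delta_m$, we have $\cR_2\ge\cR_\infty$.

\emph{Regions.} Let $H=\{t\in\cT:t_2\le n/2\}$. For a power of two $b\le n/8$, the strip $\{n/2<t_2\le n/2+b\}$ consists of $n/b$ dyadic squares. Let $\cF_b$ be the collection of unions of $H$ with any number of these squares. If $\cG_1\in\cF_b$, the mixed squares of each size lie in one row, so Assumption~\ref{asp:curve} holds.

\emph{Textures.} Let $\Theta$ be the Euclidean space of even real functions on $\mathbb Z^2$ supported in $\cM_m\setminus\{0\}$. Its dimension is $M=2m(m+1)$. Call $\theta\in\Theta$ \emph{admissible} if $\sum_h|\theta(h)|\le1/4$. For such $\theta$, let $P_{\theta,G}$ be the model in which $\cG_1=G$ carries the spectral density $1/(1-\tilde\theta)$ and $\cG_0$ carries an independent white noise of variance one. In terms of convolution powers, $D=\sum_{j\ge1}\theta^{*j}$. Therefore $|D|\le1/3$ and
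\[
\sum_h|h|\,C^1(h)^2\le\frac13\sum_{j\ge1}jm4^{-j}\le\frac m6\le\frac n{2m+1}.
\]
So $P_{\theta,G}\in\cP_m$ for every $G\in\cF_b$. Moreover,
\begin{equation}\label{eq:linear}
\|D-\theta\|=\Big\|\frac{\tilde\theta^2}{1-\tilde\theta}\Big\|_2\le\frac43\|\tilde\theta\|_4^2\le\frac13\|\theta\|,
\end{equation}
and hence $\delta_m\ge\frac23\|\theta\|$. For $h\in\cM_m\setminus\{0\}$, the function $\theta_h=\delta\1_{\{h,-h\}}$ is admissible. It gives $\Delta_m\ge D(h)\ge\delta$, because all its convolution powers are nonnegative.

Let $T_\theta^G$ be the matrix with entries $\theta(s-t)\1\{s,t\in G\}$, and let $P'_{\theta,G}=\mathcal N(0,I+T_\theta^G)$. Every covariance matrix of an image in Sections~\ref{sec:lmodel} and~\ref{sec:ltheory} has its spectrum in $[3/4,4/3]$. So Lemma~\ref{lem:gauss}(a) and \eqref{eq:linear} give
\begin{equation}\label{eq:MA}
\TV(P_{\theta,G},P'_{\theta,G})\le\tfrac43\,n\|\tilde\theta\|_4^2.
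\end{equation}

\subsection{Theory}\label{sec:ltheory}

We begin with a version of Assouad's lemma \citep[see][]{tsybakov} in which the texture is random.

\begin{lem}\label{lem:assouad}
Let $\cP$ be a class of models and $\Pi$ a prior on admissible functions. Suppose that with $\Pi$-probability at least $7/8$, we have $P_{\theta,G}\in\cP$ for all $G\in\cF_b$. Put $\bar P_G=\int P_{\theta,G}\,d\Pi(\theta)$, and suppose that $\TV(\bar P_G,\bar P_{G\cup B})\le1/2$ for all $G\in\cF_b$ and all squares $B$ of the strip. Then the minimax risk over $\cP$ is at least $b/(14n)$.
\end{lem}

\begin{proof}
Given an estimator, exchange its labels if necessary so that it differs from $\1_H$ on at most half of the pixels. It then differs from the truth on a fraction $x\le5/8$ of the pixels, so $\ell=\min(x,1-x)\ge3x/5$. Let $x'\le\min(x,b/n)$ be the part of $x$ that comes from the strip.

Draw $\theta$ from $\Pi$ and, independently, $G$ uniformly from $\cF_b$. By the bound on total variation, each pixel of the strip is mislabeled with probability at least $1/4$. Thus $\E x'\ge b/(4n)$. The exceptional values of $\theta$ contribute at most $b/(8n)$ to this expectation. So the largest risk over $\cP$ is at least $\frac35\cdot\frac b{8n}$.
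\end{proof}

The next lemma gives the third term of \eqref{eq:rate}. In the range of interest the image is easily distinguished from white noise, so a comparison with white noise does not suffice. We show that, even after the rest of the image has been seen, the posterior law of the texture is too diffuse to classify one more square.

\begin{lem}\label{lem:dense}
There is an absolute constant $c_0\in(0,1)$ such that if $n\delta\le c_0m$, then $\cR_2\gtrsim\min\{1,m/(n\delta)^2\}$.
\end{lem}

\begin{proof}
We choose $c_0$ at the end, and until then the implicit constants do not depend on it. Since $m^2\le n$, we have $m\delta\le c_0$ and $n\delta^2\le c_0^2$. Let $b\ge1$ be the largest power of two with
\begin{equation}\label{eq:b}
b\le\min\Big\{\frac n8,\ \frac{c_0m}{n\delta^2}\Big\}.
\end{equation}

\emph{The prior.} Let $\tau=10\delta/\sqrt M$. Let $\Pi$ be the law $\mathcal N(0,\tau^2I)$ on $\Theta$, conditioned on the symmetric convex body
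\[
\Theta_0=\{\theta:\|\tilde\theta\|_4\le30\delta\}.
\]
On $\Theta_0$ we have $\|\theta\|\le30\delta$ and $\sum_h|\theta(h)|\le90m\delta$, so $\theta$ is admissible when $c_0$ is small.

Before conditioning, each $\tilde\theta(\omega)$ is Gaussian with variance at most $2M\tau^2=200\delta^2$. Hence $\E\|\tilde\theta\|_4^4\le12(10\delta)^4$, and $\Theta_0$ has probability at least $1-12/81$. Since $M\ge4$, we also have $\E\|\theta\|^{-2}=1/(\tau^2(M-2))\le1/(50\delta^2)$. So the event $\|\theta\|<3\delta/2$ has probability at most $0.045$. It follows that $\delta_m\ge\delta$ with $\Pi$-probability at least $7/8$.

\emph{Decoupling one square.} Fix $G\in\cF_b$ and a square $B$ of the strip outside $G$. Let $P''_\theta=\mathcal N(0,I+T_\theta^G+T_\theta^B)$. At most $4bm$ pixels of $B$ are within distance $m$ of $G$, so
\[
\|T_\theta^{G\cup B}-T_\theta^G-T_\theta^B\|_F^2\le8bm\|\theta\|^2\lesssim c_0m^2/n\le c_0.
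\]
Let $\bar P'$ and $\bar P''$ be the $\Pi$-mixtures of $P'_{\theta,G}$ and $P''_\theta$. By \eqref{eq:MA} and Lemma~\ref{lem:gauss}(a),
\begin{equation}\label{eq:decouple}
\TV(\bar P_G,\bar P')+\TV(\bar P_{G\cup B},\bar P'')\lesssim\sqrt{c_0}.
\end{equation}
Under $\bar P'$ and $\bar P''$, the vector $X_G$ has the same law, and the pixels outside $G\cup B$ form an independent white noise. Let $\Pi_x$ be the posterior law of $\theta$ given $X_G=x$, and let $\mu_x$ be its mean. Given $X_G=x$, the vector $X_B$ is standard normal under $\bar P'$, and is a $\Pi_x$-mixture of the laws $\mathcal N(0,I+T_\theta^B)$ under $\bar P''$.

Let $W$ be the operator on $\Theta$ of multiplication by $n_B(h)/2$, so that $\|W\|\le b^2$. The chain rule, the inequality $\KL\le\log(1+\chi^2)$ and Lemma~\ref{lem:gauss}(b) give
\begin{equation}\label{eq:chain}
\KL(\bar P''\|\bar P')\le b^2(30\delta)^4+\E\log\iint e^{\langle\theta,W\theta'\rangle}\,d\Pi_{X_G}(\theta)\,d\Pi_{X_G}(\theta').
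\end{equation}

\emph{The posterior.} Write $\Gamma_\theta$ for the restriction of $I+T_\theta^G$ to $G$. The density of $\Pi_x$ on $\Theta_0$ is proportional to $e^{-\psi}$, where
\[
\psi(\theta)=\frac{\|\theta\|^2}{2\tau^2}+\frac12\log\det\Gamma_\theta+\frac12x^\top\Gamma_\theta^{-1}x.
\]
The last term is convex in $\theta$. The second derivative of the middle term in a direction $w$ is $-\frac12\tr[(\Gamma_\theta^{-1}T_w^G)^2]\ge-n^2\|w\|^2$. For small $c_0$ we have $n^2\tau^2\le50c_0^2\le1/2$. Therefore $\nabla^2\psi\succeq I/(2\tau^2)$ for every $x$.

Apply Lemma~\ref{lem:BL} first to $\theta$ and then to $\theta'$. Since $\|\theta'\|$ and $\|\mu_x\|$ are at most $30\delta$, we obtain
\begin{equation}\label{eq:overlap}
\log\iint e^{\langle\theta,W\theta'\rangle}\,d\Pi_x(\theta)\,d\Pi_x(\theta')\le b^2\|\mu_x\|^2+2\tau^2b^4(30\delta)^2.
\end{equation}
Lemma~\ref{lem:BL} also applies to $\Pi$, which has mean zero. The variational formula for relative entropy then gives
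\[
\KL(\Pi_x\|\Pi)\ge\sup_w\big(\langle w,\mu_x\rangle-\tau^2\|w\|^2\big)=\frac{\|\mu_x\|^2}{4\tau^2}.
\]
The expectation of the left side is the mutual information between $\theta$ and $X_G$. This is at most $\int\KL(P'_{\theta,G}\|\mathcal N(0,I))\,d\Pi$, which is at most $n^2(30\delta)^2$ by Lemma~\ref{lem:gauss}(a). Thus $\E\|\mu_{X_G}\|^2\lesssim\tau^2n^2\delta^2$.

Substitute this into \eqref{eq:overlap} and \eqref{eq:chain}. Using $b\le n$, $\tau^2\lesssim\delta^2/m^2$ and \eqref{eq:b}, we find
\[
\KL(\bar P''\|\bar P')\lesssim n^2\delta^4+\frac{b^2n^2\delta^4}{m^2}\le2c_0^2.
\]
By Pinsker's inequality and \eqref{eq:decouple}, $\TV(\bar P_G,\bar P_{G\cup B})\le1/2$ once $c_0$ is small enough. Lemma~\ref{lem:assouad} completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
For $1\le m\le\sqrt n$ and $0<\delta\le1/8$,
\[
\cR_2\asymp\min\Big\{1,\ \frac mn+\frac1{n\delta}+\frac m{n^2\delta^2}\Big\},
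\qquad
\cR_\infty\gtrsim\min\Big\{1,\ \frac mn+\frac1{n\delta}\Big\}.
\]
The bound on $\cR_\infty$ is attained up to a constant when $n\delta\ge\log(2m)$. There is an absolute constant $c>0$ such that $\cR_\infty\gtrsim1$ when $n\delta\le c\sqrt{\log m}$.
\end{theorem}

\begin{proof}
The upper bounds are parts (a) and (b) of Corollary~\ref{cor:upper}. For the lower bounds it suffices to treat each term separately.

\emph{The term $m/n$.} Take $\theta=\theta_{(m,0)}$, and change the variance of the white noise to $C^1(0)\in[1,4/3]$. We still have $\Delta_m\ge\delta$. Let $F=\{t\in\cT:t_1\le m,\ t_2>n/2\}$. Since $m\le n/4$, both $\cG_1=H$ and $\cG_1=H\cup F$ give models in $\cP_m$.

The function $C^1$ is supported on the multiples of $(m,0)$. So in either model each pixel of $F$ has variance $C^1(0)$ and is independent of all other pixels. The two models therefore give $X$ the same law, while their labelings are at distance $m/(2n)$. Hence $\cR_\infty\ge m/(4n)$.

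\emph{The term $1/(n\delta)$.} Let $\Pi$ be the point mass at $\theta=\theta_{(1,0)}$. By \eqref{eq:linear}, the covariance matrices of $P_{\theta,G}$ and $P_{\theta,G\cup B}$ are at Frobenius distance at most $\sqrt2\,b\|D\|\le3b\delta$. Let $b$ be the largest power of two not exceeding $\min\{n/8,1/(6\delta)\}$. Lemmas~\ref{lem:gauss}(a) and~\ref{lem:assouad} give $\cR_\infty\gtrsim\min\{1,1/(n\delta)\}$.

\emph{The term $m/(n\delta)^2$.} If $n\delta\le c_0m$, use Lemma~\ref{lem:dense}. Otherwise this term is at most $1/(c_0n\delta)$, and the previous case applies.

\emph{The threshold.} Suppose that $n\delta\le c\sqrt{\log m}$ with $c\le1$. Then $n\delta^2\le c^2$. Let $\Pi$ be the law of $\theta_h$ for $h$ uniform on $\cM_m\setminus\{0\}$. Two independent draws coincide with probability $1/M$, and otherwise they have disjoint supports. Since $\|\tilde\theta_h\|_4\le2\delta$, Lemma~\ref{lem:gauss}(b) gives, for every $G$,
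\[
1+\chi^2\Big(\int P'_{\theta,G}\,d\Pi\ \Big\|\ \mathcal N(0,I)\Big)
\le e^{16n^2\delta^4}\Big(1+\frac{e^{n^2\delta^2}-1}M\Big)\le e^{16c^4}(1+c^2).
\]
The last step uses $m^{c^2}-1\le c^2m\log m\le c^2M$. Together with \eqref{eq:MA}, this shows that for small $c$ every $\bar P_G$ is within $1/4$ of $\mathcal N(0,I)$ in total variation. Now apply Lemma~\ref{lem:assouad} with $b=n/8$.
\end{proof}

In particular, the rate $1/(n\Delta)$ of Corollary~\ref{cor:upper}(c) cannot be improved, even for Markov textures of order one.

\subsection{Example}

A smoothness condition on the spectral densities leads to a statement in which no window appears. Fix $\gamma\ge3/2$. Consider the models with independent textures that satisfy Assumptions~\ref{asp:op} and~\ref{asp:curve} with the constants of Section~\ref{sec:lmodel}, and in which
\[
\sum_{h\in\mathbb Z^2}|h|^{2\gamma}C^k(h)^2\le1\quad(k=0,1),\qquad\sum_{h\in\mathbb Z^2}D(h)^2\ge\delta^2.
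\]

\begin{cor}
For $\delta$ smaller than a constant depending on $\gamma$, the minimax risk over this class is, up to constants depending on $\gamma$,
\[
\min\Big\{1,\ \frac1{n\delta}+\frac1{n^2\delta^{2+1/\gamma}}\Big\}.
\]
So consistent segmentation is possible if and only if $\delta\gg n^{-2\gamma/(2\gamma+1)}$.
\end{cor}

\begin{proof}
For the upper bound, let $m=\lceil(4/\delta)^{1/\gamma}\rceil$. If $m>\sqrt n$, then $n^2\delta^{2+1/\gamma}\lesssim n^{3/2-\gamma}\le1$ and there is nothing to prove. Otherwise Assumption~\ref{asp:decay} holds with $R=1$, and $\delta_m\ge\delta-2m^{-\gamma}\ge\delta/2$. Apply Corollary~\ref{cor:upper}(a), and note that $m\lesssim1/\delta$.

For the lower bound, observe that every texture used to prove Theorem~\ref{thm:lower} is either white or has $\|\theta\|\le30\delta$. The function $\theta^{*j}$ is supported in $\cM_{jm}$ and has norm at most $4^{1-j}\|\theta\|$. Hence $(\sum_h|h|^{2\gamma}C^1(h)^2)^{1/2}\le J_\gamma m^\gamma\delta$ for a constant $J_\gamma$. So the lower bound \eqref{eq:rate} holds for the present class with $m=\lfloor\min\{(J_\gamma\delta)^{-1/\gamma},\sqrt n\}\rfloor$. If the first entry of this minimum is the smaller, we obtain the stated rate. Otherwise $\delta\lesssim n^{-3/4}$, and then $m/(n\delta)^2\gtrsim1$.
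\end{proof}

\section{Discussion}\label{sec:discussion}

For Euclidean separation, our bounds match for all $m\le\sqrt n$ and $\delta\le1/8$. For separation in supremum norm with growing $m$, they match except in the range $c\sqrt{\log m}<n\Delta_m<\log(2m)$, where we have not determined the rate.

We have treated $\alpha$ and $L$ as constants, so the best dependence on the size of the smaller region and on the length of the boundary remains open. The algorithm does not need to know the textures or their separation, but its constants $K$ and $A$ depend on bounds for $(\sigma,\alpha,L,R)$. The values given by the proofs are large, and we make no claim about numerical performance.

Finally, our results concern two stationary textures. It would be interesting to find the optimal rates for more than two regions, and for the non-stationary textures that \citet{zheng} also considers.

\appendix
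\section{Miscellanea}

\subsection{Auxiliary results}

\begin{lem}\label{lem:pisier}
Let $X\sim\mathcal N(0,\Sigma)$ with $\|\Sigma\|\le\sigma^2$. Let $F$ be a locally Lipschitz function of polynomial growth, whose local Lipschitz constant at $x$ is at most $V(x)$. Then for $q\ge2$,
\[
\|F(X)-\E F(X)\|_q\le2\sigma\sqrt q\,\|V(X)\|_q.
\]
\end{lem}

\begin{proof}
Let $Y,Y'$ be independent standard normal vectors. The inequality of \citet{pisier} states that
\[
\E\,\Phi\big(f(Y)-\E f(Y)\big)\le\E\,\Phi\big(\tfrac\pi2\langle\nabla f(Y),Y'\rangle\big)
\]
for convex $\Phi$ and integrable, locally Lipschitz $f$. Take $\Phi=|\cdot|^q$ and $f(y)=F(\Sigma^{1/2}y)$, and recall that a standard normal variable has $L^q$ norm at most $\sqrt q$.
\end{proof}

\begin{lem}\label{lem:BL}
Let $\theta$ have mean $\mu$ and a density proportional to $e^{-\psi}$ on a convex body, where $\nabla^2\psi\succeq I/(2\tau^2)$. Then $\log\E e^{\langle w,\theta\rangle}\le\langle w,\mu\rangle+\tau^2\|w\|^2$ for every $w$.
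\end{lem}

\begin{proof}
By the variance inequality of \citet{brascamp}, any such law has covariance matrix at most $2\tau^2I$. This applies to every exponential tilt of the law of $\theta$. So the Hessian of $w\mapsto\log\E e^{\langle w,\theta\rangle}$ is at most $2\tau^2I$ everywhere, and Taylor's formula gives the claim.
\end{proof}

\begin{lem}\label{lem:gauss}
(a) If $P$ and $P'$ are centered Gaussian laws whose covariance matrices $\Sigma,\Sigma'$ have spectra in $[3/4,4/3]$, then $\KL(P\|P')\le\|\Sigma-\Sigma'\|_F^2$ and $\TV(P,P')\le\|\Sigma-\Sigma'\|_F$.

(b) Let $\theta,\theta'$ be admissible, let $G\subset\cT$, and let $\mathcal L_\theta$ be the density of $P'_{\theta,G}$ with respect to $\mathcal N(0,I)$. Then, under $\mathcal N(0,I)$,
\[
\log\E[\mathcal L_\theta\mathcal L_{\theta'}]\le\frac12\sum_hn_G(h)\theta(h)\theta'(h)+|G|\,\|\tilde\theta\|_4^2\,\|\tilde\theta'\|_4^2.
\]
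\end{lem}

\begin{proof}
(a) The eigenvalues $\lambda_j$ of $\Sigma'^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}$ exceed $-1/2$. Hence
\[
\KL(P\|P')=\frac12\sum_j\big(\lambda_j-\log(1+\lambda_j)\big)\le\frac12\sum_j\lambda_j^2\le\frac89\|\Sigma-\Sigma'\|_F^2.
\]
The second claim follows from Pinsker's inequality.

(b) Put $T=T_\theta^G$ and $T'=T_{\theta'}^G$. A Gaussian integral gives $\E[\mathcal L_\theta\mathcal L_{\theta'}]=\det(I-TT')^{-1/2}$. For $j\ge2$ we have $|\tr[(TT')^j]|\le\|TT'\|_F^2\,\|TT'\|^{j-2}$, and $\|TT'\|\le1/16$. Therefore
\[
-\frac12\log\det(I-TT')=\sum_{j\ge1}\frac{\tr[(TT')^j]}{2j}\le\frac12\tr(TT')+\|TT'\|_F^2.
\]
Here $\tr(TT')=\sum_hn_G(h)\theta(h)\theta'(h)$ and $\|TT'\|_F^2\le(\tr T^4\,\tr T'^4)^{1/2}$.

Finally, let $\mathbf T$ be convolution by $\theta$ on $\ell^2(\mathbb Z^2)$, and let $(v_j)$ be an orthonormal basis of $\mathbb R^G$ made of eigenvectors of $T$. By Jensen's inequality,
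\[
\tr T^4=\sum_j\langle v_j,\mathbf Tv_j\rangle^4\le\sum_j\langle v_j,\mathbf T^4v_j\rangle=|G|\,\|\tilde\theta\|_4^4.
\]
The same bound holds for $T'$.
\end{proof}

\end{document}
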